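\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lip}{\mathsf{L}}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Prioritized Inverse Kinematics: A Short Proof of a Corrected Trajectory Existence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An and Lee stated that, under structural conditions at its discontinuities, a prioritized inverse kinematics (PIK) solution generates a classical joint trajectory in the interior of the set where the orthogonalized Jacobian is regular. We give a short proof of a corrected statement, using Peano's theorem and one logarithmic derivative instead of differential inclusions. There are two corrections, and counterexamples show that both are needed. First, a matrix in the hypothesis must be symmetric; this is automatic if the system has a forward kinematic function. Second, if the regular set is not open and the data are not locally Lipschitz, the trajectory can be kept in that set but not always in its interior. Everything else is retained, including uniqueness for locally Lipschitz data. We also give short proofs of their nonsmoothness criterion and of their task convergence and stability theorems, with no added hypothesis.
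\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{mechanism} with several ranked tasks lets each task move only in the directions that the higher ones leave free. Prioritized inverse kinematics (PIK) enforces this by null-space projections \cite{Nakamura1987}\cite{Siciliano1991}. The projections can jump at singular configurations, so a joint trajectory need not exist. Antonelli \cite{Antonelli2009} studied regulation away from singularities. An and Lee gave an axiomatic definition of PIK solutions \cite{AnGen} and then investigated their nonsmoothness, trajectory existence, task convergence, and stability \cite{AnLee}. Later work confines the trajectory to a nonsingular region \cite{AnNonsingular} or extends priority to feedback linearization \cite{AnLeePark}. We regard the existence and uniqueness theorem \cite[Theorem 18]{AnLee} as the main result of \cite{AnLee}. The only proof we know is the original one, which constructs a Krasovskii solution and then argues that it is classical.

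In this paper, we give a direct proof. We do not prove the theorem exactly as printed, because it is false. It lacks a symmetry hypothesis, and in the three weakest of its five smoothness classes it overlooks certain boundary points. We prove it with these two corrections and no other change. For locally Lipschitz data and a system with a forward kinematic function, we obtain the printed statement itself. The quadratic form in our proof, and the observation that only one task contributes to the leading part of its derivative, are due to An and Lee. None of their lemmas is used.

In Sections \ref{sec:pre} and \ref{sec:pik}, we collect textbook facts and describe the PIK solutions of interest. In Section \ref{sec:non}, we derive the nonsmoothness criterion. In Section \ref{sec:ex}, we prove the main theorem, using only Sections \ref{sec:pre} and \ref{sec:pik}. In Sections \ref{sec:conv} and \ref{sec:stab}, we treat task convergence and stability. The counterexamples are in Section \ref{sec:example}, and Section \ref{sec:concl} concludes.

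\section{Preliminary}
\label{sec:pre}

We write $x=(t,q)\in X=\RR\times\RR^n$. Norms are Euclidean or induced, and $\mathcal{R}(\cdot)$ is the range of a matrix. For $\bullet=0,\Lip_p,\Lip,1_p,1$, a function is \emph{$\bullet$-continuous} at a point if it is, respectively, continuous, pointwise Lipschitz, locally Lipschitz, differentiable, or continuously differentiable there. Each property implies continuity and is preserved by sums, products, and inversion of nonsingular matrices. For $\bullet\in\{\Lip,1\}$ the function is Lipschitz near the point. A function $u$ is \emph{linearly bounded} if $\|u(t,q)\|\le c(1+\|q\|)$. Throughout, $c$ is a positive constant that may change from line to line.

A \emph{(classical) solution} of
\begin{equation}
\dot q=u(t,q),\qquad q(t_0)=q_0
\label{eq:ode}
\end{equation}
on $[t_0,T)$ is a continuous function that satisfies the equation at every $t\in(t_0,T)$. A \emph{Carath\'eodory solution} is locally absolutely continuous and satisfies it almost everywhere.

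\begin{lemma}
\label{lem:peano}
Let $\Omega\subset\RR^n$ be open, $q_0\in\Omega$, and $u$ continuous and linearly bounded on $\RR\times\Omega$. Then \eqref{eq:ode} has a maximal solution $q:[t_0,T)\to\Omega$, which is unique if $u$ is locally Lipschitz. Every maximal solution with $T<\infty$ converges, as $t\to T$, to a point outside $\Omega$.
\end{lemma}
\begin{proof}
The first assertion combines the theorems of Peano and Picard--Lindel\"of \cite[Ch.~II]{Hartman}. If $T<\infty$, Gronwall's inequality bounds $q$, hence $\dot q$, so $q$ has a limit. If the limit were in $\Omega$, Peano's theorem would extend $q$.
\end{proof}

We use two more standard facts. If a real function is differentiable near a point and its gradient is differentiable at that point, then its Hessian there is symmetric \cite[(8.12.2)]{Dieudonne}. If all eigenvalues of $W$ have positive real part, then $YW+W^TY=2I$ for some $Y=Y^T>0$ \cite[Theorem 4.6]{Khalil}.

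\section{Prioritized Inverse Kinematics}
\label{sec:pik}

The setting is that of \cite{AnLee}. There are $l\ge2$ tasks of dimensions $m_1,\dots,m_l$, with $m=\sum_am_a\le n$. A kinematic system consists of a velocity map $F=[\,f_t\ \ F_q\,]:X\to\RR^{m\times(1+n)}$, an invertible preconditioner $R:X\to\RR^{n\times n}$, and a reference $r:X\to\RR^m$. All three are $\bullet$-continuous on $X$. Put $J=F_qR^{-1}$ and $r'=r-f_t$. The subscripts $a,b$ denote task blocks, and $i$ denotes a single row.

Gram--Schmidt orthogonalization of the rows $j_i$ of $J$ gives $J=C\hat J$. Here $\hat J$ consists of the first $m$ rows of an orthogonal matrix with rows $\hat\jmath_1,\dots,\hat\jmath_n$. The matrix $C$ is lower triangular with $c_{ii}\ge0$, and its $i$-th column vanishes when $c_{ii}=0$. Define
\[
g_i=c_{ii}\hat\jmath_i^{\,T},\qquad E_a=C_{aa}\hat J_a .
\]
Thus $g_i$ is the component of $j_i^T$ orthogonal to all earlier rows, and $E_a$ is $J_a$ with its rows projected onto the common null space of the earlier tasks. Both are determined by $J$, and $\|E_a\|\le\|J\|$. Let $P_a$ be the orthogonal projector onto $\mathcal{R}(E_a^T)$.

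A \emph{PIK solution} assigns to each reference a function $u$ such that $(Ru)(x)$ minimizes $(\pi_1,\dots,\pi_l,\|y\|^2/2)$ lexicographically over $y\in\RR^n$. The objectives must satisfy (O1) and (O2) below. The solution is \emph{strongly prioritized} (SPIK) if (O3) also holds.
\begin{itemize}
\item[(O1)] $\pi_a$ depends only on $x$, $r_a(x)$, and $(P_1+\dots+P_a)y$.
\item[(O2)] Recursively, $y\mapsto\pi_a(v_1+\dots+v_{a-1}+y)$ has a unique minimizer $v_a$ on $\mathcal{R}(P_a)$.
\item[(O3)] With $x$ and the earlier references fixed, $r_a(x)\mapsto v_a$ is a bijection from $\mathcal{R}(E_a)$ onto $\mathcal{R}(P_a)$.
\end{itemize}
The ranges of the $P_a$ are mutually orthogonal. The successive minimizations therefore fix $P_ay=v_a$, and the last one gives $Ru=v_1+\dots+v_l$.

Except in Section \ref{sec:non}, we consider PIK solutions of the form
\begin{equation}
u=R^{-1}\hat J^TC_D^TLr'=R^{-1}\sum_{a=1}^lE_a^Tw_a,\qquad w=Lr',
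\label{eq:u}
\end{equation}
where $C_D=\operatorname{diag}(C_{11},\dots,C_{ll})$ and $L:X\to\RR^{m\times m}$ is block lower triangular. Every block diagonal $L$ occurs: take $\pi_a=\|E_a^TL_{aa}r_a'-P_ay\|^2$.

If row $i$ belongs to task $b$, orthogonality of the rows of $\hat J$ gives
\begin{equation}
E_ag_i=0\quad(a\ne b),\qquad \langle R^Tg_i,u\rangle=\langle E_bg_i,w_b\rangle .
\label{eq:key}
\end{equation}

\section{Nonsmoothness of PIK Solutions}
\label{sec:non}

Fix $x_0\in X$. In this section, a projector is a function on $X$ whose values are orthogonal projectors. Following \cite{AnLee}, a projector is \emph{purely $\bullet$-discontinuous} at $x_0$ if it is not $\bullet$-continuous there and has no subprojector that is both $\bullet$-continuous and nonzero at $x_0$. By splitting off such subprojectors, at most $n$ times, we can write any projector as an orthogonal sum $Q=(Q)+[Q]$, where $(Q)$ is $\bullet$-continuous at $x_0$ and $[Q]$ is zero or purely $\bullet$-discontinuous there.

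For $\mathcal{S}\subset\{1,\dots,n\}$, let $P_{\mathcal S}=\sum_{i\in\mathcal S}\hat\jmath_i^{\,T}\hat\jmath_i$. The next result is the nonsmoothness assertion of \cite[Theorem 14]{AnLee}, without the requirement that $\mathcal S$ be minimal. Comparing two references and extracting a rank-one subprojector are ideas of that paper. Combining them directly avoids its theory of minimum basis subsets.

\begin{theorem}
Let $P_{\mathcal S}$ be $\bullet$-continuous at $x_0$, and let $Q=P_{\mathcal S\setminus\{1,\dots,m-m_l\}}$. If $[Q](x_0)P_l(x_0)\ne0$, then every SPIK solution is $\bullet$-discontinuous at $x_0$ for some constant reference.
\end{theorem}
\begin{proof}
Choose $y\in\mathcal{R}(P_l(x_0))$ with $[Q](x_0)y\ne0$. By (O3), two constant references that differ only in the last block give $v_l(x_0)=y$ and $v_l(x_0)=0$. Let $d$ be the difference of the two functions $Ru$. Then $d(x_0)=y$ and $d\in\mathcal{R}(P_l)$ everywhere, so $Qd=P_{\mathcal S}d$.

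Suppose both solutions are $\bullet$-continuous at $x_0$. Then so is $h=[Q]d=(P_{\mathcal S}-(Q))d$, and $h(x_0)\neq0$. The projector onto the span of $h$ equals $hh^T/\|h\|^2$ near $x_0$. It is thus a subprojector of $[Q]$ that is $\bullet$-continuous and nonzero at $x_0$, a contradiction.
\end{proof}

\section{Trajectory Existence}
\label{sec:ex}

Let $\G$ be the set of points of $X$ at which $E_1,\dots,E_l$ are all $\bullet$-continuous. The hypotheses of \cite[Theorem 18]{AnLee} are as follows.
\begin{itemize}
\item[(H1)] $r'$ is linearly bounded, and $F_q$, $R^{-1}$, $L$ are bounded.
\item[(H2)] $F_q$ and $R$ do not depend on $t$, $R$ is differentiable, and $L$ is $\bullet$-continuous at every point of $\G$.
\item[(H3)] Every $x_*=(t_*,q_*)\in X\setminus\G$ satisfies (a) or (b) below.
\end{itemize}
We write $z=q-q_*$, and $O(\cdot)$ is uniform for $(t,q)$ near $x_*$.
\begin{itemize}
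\item[(a)] $w=O(\|z\|)$.
\item[(b)] For some row $i$, belonging to task $b$, the function $g_i$ is differentiable near $q_*$,
\[
g_i=\Gamma z+O(\|z\|^2),\qquad w_b=O(\|z\|),
\]
and the symmetric part of $B=R(q_*)^T\Gamma$ is positive or negative definite.
\end{itemize}
The printed conclusion is that from each point of $\inte\G$ there is a classical solution on $[t_0,\infty)$ whose graph lies in $\inte\G$, and that it is unique if $\bullet\in\{\Lip,1\}$.

We call $x_*$ \emph{guarded} if it satisfies (a), or satisfies (b) with $B=B^T$. We assume (H1) and (H2) throughout this section. Then the $E_a$ are bounded and independent of $t$, so $\G$ is invariant under time translation. By \eqref{eq:u}, $u$ is linearly bounded, and it is $\bullet$-continuous at every point of $\G$.

\begin{lemma}
\label{lem:barrier}
Suppose that $x_*$ is guarded, or that $u=O(\|z\|)$ near $x_*$. Then no solution $q:[t_0,t_*)\to\RR^n\setminus\{q_*\}$ tends to $q_*$ as $t\to t_*$.
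\end{lemma}
\begin{proof}
There is a symmetric definite matrix $B$ with $\langle Bz,u\rangle=O(\|z\|^2)$. Indeed, if $u=O(\|z\|)$, as in case (a), take $B=I$. In case (b), we have $R^Tg_i=Bz+O(\|z\|^2)$ and $u$ is locally bounded, so \eqref{eq:key} gives
\[
\langle Bz,u\rangle=\langle E_bg_i,w_b\rangle+O(\|z\|^2)=O(\|z\|^2).
\]
If $q(t)\to q_*$, it follows that
\begin{equation}
\frac{d}{dt}\log|\langle Bz,z\rangle|=\frac{2\langle Bz,u\rangle}{\langle Bz,z\rangle}
\label{eq:log}
\end{equation}
is bounded as $t\to t_*$. But the logarithm tends to $-\infty$, a contradiction.
\end{proof}

The next lemma is needed only when $\G$ is not open.

\begin{lemma}
\label{lem:edge}
If (H3) holds, then $u=0$ on $\G\setminus\inte\G$.
\end{lemma}
\begin{proof}
Let $x_*\in\G$ be a limit of points $x_k=(t_k,q_k)\notin\G$. The functions $w$ and $E_a$ are continuous at $x_*$. If infinitely many $x_k$ satisfy (a), then $w(x_*)=0$ and we are done. Otherwise we may assume that all of them satisfy (b) with the same $i$ and $b$, so $w_b(x_*)=0$.

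Fix $y\in\RR^n$. Each $\Gamma_k$ is invertible, and $g_i(q_k+s\Gamma_k^{-1}y)/s\to y$ as $s\to0$. Taking $s=s_k$ small enough gives points $q_k'\to q_*$ with $g_i(q_k')/s_k\to y$. Passing to the limit in $E_a(q_k')g_i(q_k')/s_k=0$ yields $E_a(q_*)y=0$ for $a\ne b$. Since $y$ is arbitrary, every term of \eqref{eq:u} vanishes at $x_*$.
\end{proof}

\begin{theorem}
\label{thm:main}
Assume (H1), (H2), and that every point of $X\setminus\G$ is guarded. Let $(t_0,q_0)\in\inte\G$.
\begin{enumerate}
\item Problem \eqref{eq:ode} has a classical solution on $[t_0,\infty)$ whose graph lies in $\G$.
\item Suppose that $\bullet\in\{\Lip,1\}$, or that every point of $X\setminus\inte\G$ is guarded (as when $\G$ is open). Then the graph of every classical solution lies in $\inte\G$.
\item If $\bullet\in\{\Lip,1\}$, the solution is unique.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\inte\G=\RR\times\Omega$, and let $q:[t_0,T)\to\Omega$ be any maximal solution. If $T<\infty$, then $q(t)\to q_*\notin\Omega$ by Lemma \ref{lem:peano}, and $x_*=(T,q_*)$ is not guarded by Lemma \ref{lem:barrier}. So $T=\infty$ if every point of $X\setminus\inte\G$ is guarded.

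In general, $T<\infty$ forces $x_*\in\G\setminus\inte\G$, and Lemma \ref{lem:edge} gives $u(t,q_*)=0$ for all $t$. If $\bullet\in\{\Lip,1\}$, then $u=O(\|z\|)$ near $x_*$, contrary to Lemma \ref{lem:barrier}, so again $T=\infty$. For the other values of $\bullet$, continuity of $u$ at $x_*$ gives $\dot q(t)\to0$ as $t\to T$. Setting $q(t)=q_*$ for $t\ge T$ then yields a classical solution with graph in $\G$. This proves 1).

A solution that leaves $\Omega$ is, before its first exit, a maximal solution with $T<\infty$. This proves 2). Finally, 3) follows from 2) and Lemma \ref{lem:peano}.
\end{proof}

Systems with a forward kinematic function need no symmetry hypothesis.

\begin{corollary}
\label{cor:fk}
Assume (H1) to (H3), and let $F_q=\mathsf{D}f$ for a differentiable $f:\RR^n\to\RR^m$. Then $B$ in (b) is symmetric, so Theorem \ref{thm:main} applies. In particular, the printed conclusion holds if $\bullet\in\{\Lip,1\}$ or $\G$ is open.
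\end{corollary}
\begin{proof}
Let $\varepsilon=\pm1$ be the sign of $B+B^T$. The field $\xi=-\varepsilon R^{-1}g_i$ is continuous near $q_*$. Along it, $V=\|R(q_*)z\|^2$ satisfies
\[
\dot V=-2\varepsilon\langle z,Bz\rangle+O(\|z\|^3)\le-cV
\]
near $q_*$. By Lemma \ref{lem:peano}, applied to a small sublevel set of $V$, every nearby point starts an integral curve that converges to $q_*$.

For $k<i$, the $k$-th scalar component $f^k$ of $f$ is constant on these curves, because $\mathsf{D}f^k\,\xi=-\varepsilon j_kg_i=0$. Hence $f^k$ is constant near $q_*$, and $j_k=0$ there. So $g_i=j_i^T$ and $R^Tg_i=\nabla f^i$ near $q_*$. Thus $B$ is the Hessian of $f^i$ at $q_*$.
\end{proof}

\begin{remark}
Lemmas \ref{lem:peano} and \ref{lem:barrier} replace the whole existence argument of \cite{AnLee}: the Krasovskii regularization, its upper semicontinuity, the existence theorem for differential inclusions, and the separate estimates for (a) and (b). The two corrections concern two steps of that argument. It takes $\langle Bz,\dot z\rangle$ as the derivative of $\frac12\langle z,Bz\rangle$, which presupposes $B=B^T$. It also applies (H3) at the first exit from $\inte\G$, although that point may belong to $\G$. Neither step affects the two-link example of \cite{AnLee}, which has a forward kinematic function and an open $\G$.
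\end{remark}

\section{Task Convergence}
\label{sec:conv}

We now drop (H1) to (H3). Let $F=\mathsf{D}f$ with $f:X\to\RR^m$, and let
\[
r=\Psi(\dot p+Ke),\qquad e=p-f .
\]
Here $p(t)$ is continuously differentiable, $K=\operatorname{diag}(k_aI_{m_a})$ with $k_a>0$, and $\Psi=\operatorname{diag}(\psi_aI_{m_a})$ with continuous $\psi_a:X\to[0,1]$. Along a Carath\'eodory solution of \eqref{eq:ode} on $[t_0,\infty)$, put
\[
A=CC_D^TL,\qquad \eta_a=\|\psi_aC_{aa}^TL_{aa}e_a\| .
\]
Integrability refers to $[t_0,\infty)$. We use the assumptions of \cite[Theorem 22]{AnLee}, except that (A3) omits a boundedness requirement.
\begin{itemize}
\item[(A1)] $C$ is bounded, and measurable along the solution.
\item[(A2)] The same holds for $L$.
\item[(A3)] $f_t$ and $\dot p$ are integrable along the solution.
\item[(A4)] $L_{aa}=L_{aa}^T\ge0$ for all $a$.
\item[(A5)] $L_{aa}$ commutes with $C_{aa}C_{aa}^T$ for all $a$.
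\item[(A6)] $C_{aa}^TL_{ab}=M_{ab}C_{bb}^TL_{bb}$ with $M_{ab}$ bounded, for all $a,b$.
\end{itemize}

\begin{theorem}
Assume (A1) to (A6).
\begin{enumerate}
\item If $\eta_b$ is integrable for all $b<a$, or if $C_{ab}=L_{ab}=0$ for all $b<a$, then $\eta_a^2$ is integrable.
\item If moreover $\sigma=\inf_t\sigma_{\min}(\psi_aA_{aa})>0$, then $\eta_a$ and $\|e_a\|$ are integrable and tend to zero.
\item If all $\eta_b$ are integrable and $R^{-1}$ is bounded, then $\|u\|$ is integrable.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $r'=\Psi Ke+s$, where $s=\Psi\dot p-f_t$ is integrable. From $\dot e=\dot p-f_t-Ar'$ we obtain the error equation of \cite{AnLee},
\begin{align*}
\dot e_a&=-k_a\psi_aA_{aa}e_a+\beta_a,\\
\beta_a&=(\dot p-f_t-As)_a-\sum_{b<a}k_b\psi_bA_{ab}e_b .
\end{align*}
By (A6), $\|\psi_bA_{ab}e_b\|\le c\eta_b$. Under the second alternative in 1), $A_{ab}=0$ for $b<a$. In both cases $\beta_a$ is integrable.

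Diagonalizing $L_{aa}$ and $C_{aa}C_{aa}^T$ simultaneously shows that $A_{aa}=A_{aa}^T\ge0$ and $\eta_a^2\le c\psi_a\langle e_a,A_{aa}e_a\rangle$. So the transition matrix of the homogeneous equation from $\tau$ to $t\geq\tau$ has norm at most $\kappa(t-\tau)$, where $\kappa(t)=\exp(-k_a\sigma t)$ and $\sigma\ge0$. Variation of constants gives
\begin{equation}
\|e_a(t)\|\le\kappa(t-t_0)\|e_a(t_0)\|+\int_{t_0}^t\kappa(t-\tau)\|\beta_a\|\,d\tau .
\label{eq:voc}
\end{equation}
Hence $e_a$ is bounded. Integrating $\langle e_a,\dot e_a\rangle$ gives
\[
k_a\!\int\!\psi_a\langle e_a,A_{aa}e_a\rangle\le\tfrac12\|e_a(t_0)\|^2+\sup\|e_a\|\!\int\!\|\beta_a\|,
\]
which proves 1). If $\sigma>0$, the right side of \eqref{eq:voc} is integrable by Tonelli's theorem and tends to zero by dominated convergence. Since $\eta_a\le c\|e_a\|$, 2) follows. Finally, (A6) gives $\|Ru\|=\|C_D^TLr'\|\le c(\|s\|+\sum_b\eta_b)$, which proves 3).
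\end{proof}

\section{Stability}
\label{sec:stab}

In the setting of Section \ref{sec:conv}, let $p$ be constant and let $f,R,\Psi,L$ be independent of $t$. An equilibrium $q_\infty$ is \emph{stable} if, for each $\epsilon>0$, Carath\'eodory solutions on $[0,\infty)$ exist from all sufficiently close points and all of them stay within $\epsilon$ of $q_\infty$. It is \emph{semistable} if, in addition, all solutions from sufficiently close points converge to stable equilibria. It is \emph{asymptotically stable} if these limits equal $q_\infty$.

The next result is \cite[Theorem 26]{AnLee}. As there, we bound the length of the trajectory, an approach developed in general by Bhat and Bernstein \cite{Bhat2010}. Lyapunov's matrix equation replaces the recursive construction of weights.

\begin{theorem}
Assume (A4), (A5), and that $L$ is continuous wherever $J$ has rank $m$. If $f(q_\infty)=p$ and $(C_D^TL\Psi)(q_\infty)$ is invertible, then $q_\infty$ is semistable. If also $m=n$, it is asymptotically stable.
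\end{theorem}
\begin{proof}
The matrices $C_D,L,\Psi$ are invertible at $q_\infty$. So near $q_\infty$, $J$ has rank $m$, the functions $C,\hat J,L,u$ are continuous, and $\|u\|\le c\|e\|$. We have $\dot e=-We$, where $W=A\Psi K$ is block lower triangular. Its diagonal blocks $k_a\psi_aA_{aa}$ are positive definite at $q_\infty$, by (A4), (A5), and invertibility. Hence there is $Y=Y^T>0$ with $YW+W^TY\ge I$ on a small ball $U$ about $q_\infty$. We take $U$ so small that all the preceding properties hold on its closure.

While a solution stays in $U$, $\langle e,Ye\rangle$ decays exponentially, so
\[
\|\dot q(t)\|+\|e(q(t))\|\le c\|e(q(0))\|\exp(-\lambda t)
\]
for a fixed $\lambda>0$. Its length up to the first exit is therefore at most $c\|e(q(0))\|/\lambda$, which tends to zero as $q(0)\to q_\infty$. Thus solutions from sufficiently close points stay arbitrarily close, and they exist for all time by Lemma \ref{lem:peano}. This is stability.

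Having finite length, each of these solutions converges to a point of $U$ where $e=0$. That point satisfies the same hypotheses and so is stable. If $m=n$, then $f$ is injective near $q_\infty$ by the inverse function theorem, so the limit is $q_\infty$.
\end{proof}

\section{Example}
\label{sec:example}

We show that both corrections in Theorem \ref{thm:main} are needed. In both examples $l=2$, $R=I$, $f_t=0$, and $r_1=0$. We take $L=I$, which is the $\boldsymbol\pi_4$-PIK solution of \cite{AnLee}, so that $u=E_2^Tr_2$. The first example shows that, for $n\ge3$, no nonsymmetric $B$ can be admitted.

\begin{proposition}
\label{prop:spiral}
Let $n\ge3$, and let $B\in\RR^{n\times n}$ be any nonsymmetric matrix with definite symmetric part. There is a $C^\infty$ system that satisfies (H1) to (H3) with this $B$, for every $\bullet$, such that $\G$ is open and, from some point of $\G$, no solution stays in $\G$ for all time.
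\end{proposition}
\begin{proof}
After permuting coordinates, $B_{12}\ne B_{21}$. Let $\Pi=[\,I_2\ \ 0\,]\in\RR^{2\times n}$, $B_0=\Pi B\Pi^T$, and
\[
N=\pm\begin{bmatrix}0&-1\\1&0\end{bmatrix}B_0 .
\]
Then $\langle B_0y,Ny\rangle=0$ for all $y$, $\det N=\det B_0>0$, and $\operatorname{tr}N=\pm(B_{12}-B_{21})$. Choose the sign that makes the trace negative. Both eigenvalues of $N$ then have negative real part.

Fix $y_0\ne0$. Put $y(t)=\exp(N/(1-t))y_0$ for $t<1$ and $y(t)=0$ for $t\ge1$. This function is $C^\infty$ and has a bounded derivative. Take
\[
J_1=\frac{(Bq)^T}{\sqrt{1+\|q\|^2}},\qquad J_2=\Pi,\qquad r_2=\dot y(t).
\]
Then $E_2(0)=\Pi$, while
\[
E_2(q)=\Pi\left(I-\frac{Bq(Bq)^T}{\|Bq\|^2}\right),\qquad q\ne0 .
\]
The first row of $E_2$ vanishes when $Bq$ is a nonzero multiple of the first coordinate vector. Hence $\G=\RR\times(\RR^n\setminus\{0\})$. Hypotheses (H1) and (H2) are clear, and (b) holds at every $(t,0)$ with $i=b=1$, $\Gamma=B$, and $w_1=0$.

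For $q=\Pi^Ty(t)$ and $t<1$, we have $\langle Bq,\Pi^T\dot y\rangle=\langle B_0y,\dot y\rangle=0$. Therefore $u=\Pi^T\dot y=\dot q$. Since $u$ is smooth on $\G$, this is the only solution on $[0,1)$ starting at $\Pi^Ty(0)$. It reaches the origin at $t=1$.
\end{proof}

\begin{remark}
Without symmetry, even bare existence can fail. In the same system, take $r_2=(1,0)^T$ and $L_{22}=[\,N\Pi q/\|q\|\ \ 0\,]$, with $L_{22}(0)=0$. Hypotheses (H1) to (H3) still hold. The solution is now $q=\Pi^Ty$ with $\dot y=Ny/\|y\|$, a time change of the linear flow. It reaches $0$ at a finite time $T$, and
\[
T-t=\int_0^\infty\|\exp(sN)y(t)\|\,ds\le c\|y(t)\| .
\]
This is incompatible with $\dot q(T)=u(T,0)=0$.
\end{remark}

The second example shows that $\G$ cannot be replaced by $\inte\G$ in part 1) of Theorem \ref{thm:main}.

\begin{proposition}
For $\bullet\in\{0,\Lip_p,1_p\}$, there is a system satisfying (H1), (H2), and (a) on all of $X\setminus\G$ such that, from some point of $\inte\G$, no solution stays in $\inte\G$ for all time.
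\end{proposition}
\begin{proof}
Let $q=(q_1,q_2)\in\RR^2$ and
\begin{gather*}
J_1=[\,\tanh q_2\ \ 0\,],\qquad J_2=[\,\tanh^2q_1\ \ 1\,],\\
r_2=-\frac{6t^2q_2^2}{t^6+\|q\|^2},\qquad r_2(0,0)=0 .
\end{gather*}
The function $r_2$ is smooth off $(0,0)$, and it is differentiable at $(0,0)$ because $|r_2|\le6t^2$. It is linearly bounded, because $t^2\|q\|^{4/3}\le t^6+\|q\|^2$ gives $|r_2|\le6\|q\|^{2/3}$.

We have $E_2=[\,0\ \ 1\,]$ if $q_2\ne0$, and $E_2=J_2$ if $q_2=0$. So $E_2$ is differentiable at $q=0$, and $X\setminus\G=\{q_2=0,\ q_1\ne0\}$. Near each point of this set $r_2=O(q_2^2)$, so (a) holds. On $\inte\G=\{q_2\ne0\}$, the field $u=(0,r_2)^T$ is smooth. Its unique solution with $q(-1)=(0,1)$ is $q(t)=(0,-t^3)$, which leaves $\inte\G$ at $t=0$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

Trajectory existence for PIK solutions reduces to Peano's theorem, the orthogonality relation \eqref{eq:key}, and the logarithmic derivative \eqref{eq:log}. The argument needs $B$ to be symmetric. This is automatic for systems with a forward kinematic function and cannot be dropped in general. When $\G$ is not open and the data are not locally Lipschitz, the trajectory may reach the boundary of $\G$, where it can be continued at rest. The nonsmoothness criterion and the task convergence and stability theorems of An and Lee hold under their original hypotheses and have short proofs as well.

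\end{document}
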